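# Uniqueness of the root and the number of false minima for redescending $M$-estimators in linear regression

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study the roots in the whole of $\mathbb R^m$ of the $M$-equation of linear regression, for a smooth odd score function that is positive on $(0,\infty)$ and decays like $r^{-\gamma}$. The dimension $m\ge2$ is fixed. The model has an intercept, the other regressors are i.i.d. with a positive continuous density on a convex body, and the errors have a bounded symmetric unimodal density. We prove that the root is unique with probability tending to $1$ if and only if $\gamma<1+1/m$ and ${\bf P}(|\varepsilon|>y)=o(y^{-\nu_*})$. Here $\nu_*=\gamma$ for $\gamma\le1$, and $\nu_*=\gamma/(m-(m-1)\gamma)$ for $\gamma>1$.

For $1<\gamma<2$ and scores of a regular shape, we also count the false local minima. Their number is asymptotically Poisson if $\gamma=1+1/m$ and the errors have $m+1$ moments. It is asymptotically discrete stable if $\gamma<1+1/m$ and the error tail is asymptotic to a multiple of $y^{-\nu_*}$. Beyond this boundary we find its exact growth under stated conditions on the tail.

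## 1. Introduction

**1.1.** Let the observations $X_1,\dots,X_n$ follow the linear regression model
$$X_i=\langle z_i,\theta\rangle+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where the vectors $z_i\in\mathbb R^m$ are observed and $\theta\in\mathbb R^m$ is unknown. An $M$-estimator is sought among the solutions $t$ of
$$\sum_{i=1}^n\psi\big(X_i-\langle z_i,t\rangle\big)z_i=0.\tag{2}$$
These are the critical points of $L_n(t)=\sum_i\rho(X_i-\langle z_i,t\rangle)$, where $\rho(r)=\int_0^r\psi$. Many useful scores $\psi$, including the likelihood scores of Student distributions, are *redescending*: they tend to zero at infinity. Equation (2) may then have many roots.

This possibility is the usual reason for one-step estimation. For general $M$-equations with a scalar parameter, Linke [7] gives conditions under which a neighbourhood of $\theta$ contains exactly one root with probability tending to $1$. One Newton step from a sufficiently accurate preliminary estimator then has the same limit law as that root. The same paper points out, referring to Reeds [13], that the total number of roots may remain random in the limit.

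We call the root nearest to $\theta$ *principal*, and all other roots *false*. The local theory does not tell us whether false roots exist, how many there are, or where they lie. We settle the first question for (1) with $\psi(r)\asymp r^{-\gamma}$, under the assumptions of §2.1. For $\gamma>1$ we also count the false local minima, on and beyond the boundary of the uniqueness region, under the further assumptions of §2.2.

The answer depends on the dimension. For normal errors, the root is unique with probability tending to $1$ exactly when $\gamma<1+1/m$. Thus the decay $1/r$ of the Student score is the fastest power decay that gives uniqueness in every dimension.

**1.2.** We briefly review earlier work. A general discussion of multiple roots can be found in [15].

The closest result is that of Reeds [13]. For a Cauchy location parameter, the number of false local maxima of the likelihood is asymptotically Poisson with mean $1/\pi$. These maxima are produced by extreme observations. For Pearson type VII location families, see the discussion in [12]. Copas [4] showed that the Cauchy likelihood is unimodal when the scale is estimated together with the location. Uniqueness for the population equation, and the role of unimodality in it, are studied in [5], [6] and [10].

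In regression, Mei, Bai and Montanari [9] proved that a nonconvex robust criterion has a single local minimum in a ball of fixed radius, with high probability, and they allow the dimension to grow. Loh [8] obtained local results for penalized estimators. Montanari and Saeed [11] study the disappearance of spurious minima when $n$ is proportional to $m$.

The roots considered here escape to infinity as $n$ grows, so uniform convergence on bounded sets cannot detect them. We know of no earlier necessary and sufficient condition for asymptotic uniqueness of the root of (2) in the whole space. Nor do we know of a limit law for the number of its false minima when $m\ge2$.

**1.3.** The paper is organized as follows. In §2 we state the uniqueness criterion (Theorem 1), the limit theorems for the number of false minima (Theorems 2 and 3), and a consequence for preliminary estimators. Examples are given in §3, and all proofs are in §4.

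The thresholds have a simple explanation. Suppose that $m$ of the vectors $z_i$ are within $d$ of being linearly dependent, and that the largest of their errors has size $y$. The exact fit to these $m$ observations has norm about $R=y/d$. The rest of the sample pulls it back with a force of order $nR^{1-\gamma}/y$, which the $m$ observations can resist if it is small.

Among all $m$-tuples, the least $d$ has order $n^{-m}$, which gives the threshold $1+1/m$. Among the tuples containing the largest error it has order $n^{1-m}$, which gives $\nu_*$. The main task is to show that no other configuration produces a root. This is done in Lemma 3.

## 2. Asymptotic properties of the roots

**2.1.** We use the following conditions.

$({\bf A}_1)$. The dimension $m\ge2$ is fixed and $z_i=(1,\zeta_i)$. The vectors $\zeta_i\in\mathbb R^{m-1}$ are i.i.d. Their density $q$ is continuous and positive on a compact convex set with nonempty interior, and vanishes outside it.

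$({\bf A}_2)$. The errors are i.i.d. and independent of the regressors. Their density $p$ is bounded, even and nonincreasing on $[0,\infty)$.

$({\bf A}_3)$. The function $\psi$ is odd, is positive on $(0,\infty)$, and has a bounded continuous derivative. For some $\gamma>0$, the product $r^\gamma\psi(r)$ is bounded away from $0$ and $\infty$ on $[1,\infty)$.

We write $(A)$ for these three conditions together. Put $G(y)={\bf P}(|\varepsilon_1|>y)$ and
$$\nu_*=\begin{cases}\gamma,&0<\gamma\le1,\\[1mm] \dfrac{\gamma}{m-(m-1)\gamma},&1<\gamma\le1+1/m.\end{cases}\tag{3}$$

**Theorem 1.** *Under conditions $(A)$, the following statements are equivalent.*

*(a) With probability tending to $1$, equation (2) has exactly one root in $\mathbb R^m$.*

*(b) With probability tending to $1$, the function $L_n$ has exactly one local minimum in $\mathbb R^m$.*

*(c) The score and the errors satisfy*
$$\gamma<1+\frac1m\qquad\text{and}\qquad \lim_{y\to\infty}y^{\nu_*}G(y)=0.\tag{4}$$

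*Moreover, if $\gamma>1+1/m$ and ${\bf E}|\varepsilon_1|<\infty$, then a false local minimum exists with probability tending to $1$.*

*Remark 1.* Theorem 1 remains true if the residuals in (2) are divided by a preliminary scale statistic that converges in probability to a positive constant. Indeed, Lemma 1 below holds uniformly over scales in a compact subset of $(0,\infty)$. The rest of the proof uses only the sign of $\psi$ and bounds on its size, which are uniform over such scales. $\square$

**2.2.** Let $N_n$ be the number of false local minima of $L_n$. To count them we need a further condition.

$({\bf A}_4)$. There is $\ell>0$ such that $\psi'$ is positive and nonincreasing on $[0,\ell)$ and negative on $(\ell,\infty)$. In addition, $1<\gamma<2$ and $\psi'(r)\sim-\gamma r^{-\gamma-1}$ as $r\to\infty$.

The constant in the last relation is only a normalization. We write $\psi^{-1}$ for the inverse of $\psi$ on $[-\ell,\ell]$. For $\gamma>1$ we put
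$$\kappa=\frac1{\gamma-1},\qquad \beta=\kappa+1=\frac{\gamma}{\gamma-1}.$$

The limiting constants are defined as follows. A *tuple* $J$ is a set of $m$ indices, one of which is designated as the first. In formulas we label the indices $1,\dots,m$. We write $z_J$ for the matrix with rows $z_1,\dots,z_m$, and $\varepsilon_J=(\varepsilon_1,\dots,\varepsilon_m)$.

Let $d$ be the distance from $z_1$ to the span of $z_2,\dots,z_m$. There are a unit normal $e=(e_0,e')\in\mathbb R\times\mathbb R^{m-1}$ to this span and a vector $\lambda\in\mathbb R^m$ such that
$$\sum_{j=1}^m\lambda_jz_j=de,\qquad\lambda_1=1.\tag{5}$$
Let $\mathcal H$ be the affine hull of $\zeta_2,\dots,\zeta_m$. Define a finite measure $\mu$ on the matrices with $d=0$ by
$$\int g\,d\mu={\bf E}\Big[\frac2{|e'|}\int_{\mathcal H}g(z_J)\,q(\zeta_1)\,d\zeta_1\Big].\tag{6}$$
The inner integral is with respect to Lebesgue measure on $\mathcal H$, which is a unit mass when $m=2$. Finally, put
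$$B(e)=\int|e_0+\langle e',x\rangle|^{1-\gamma}q(x)\,dx,\qquad \bar u=\frac{\psi(\ell)}{\max_j|\lambda_j|},\qquad k(u)=\sum_{j=1}^m\lambda_j\psi^{-1}(u\lambda_j),$$
$$f(u)=u\big(|\langle\lambda,\varepsilon_J\rangle|-k(u)\big)_+^\gamma,\qquad f^*=\max_{0\le u\le\bar u}f(u),\tag{7}$$
and
$$D=\big(f^*/B(e)\big)^\kappa,\qquad D_0=\big(\bar u/B(e)\big)^\kappa.$$

**Theorem 2.** *Let $(A)$ and $(A_4)$ hold with $\gamma\ge1+1/m$. Suppose that ${\bf E}|\varepsilon_1|^\nu<\infty$ for some $\nu\ge\beta$ with $\nu(2-\gamma)>1$. Then*
$$\Lambda:=\frac1{m!}\int{\bf E}D\,d\mu\in(0,\infty),\tag{8}$$
*where the expectation is over $\varepsilon_J$, and the following statements hold.*

*(a) If $\gamma=1+1/m$, then $N_n$ converges in distribution to the Poisson law with mean $\Lambda$. In this case the moment assumption is just ${\bf E}|\varepsilon_1|^{m+1}<\infty$.*

*(b) If $\gamma>1+1/m$, then $N_n/n^{m-\kappa}\stackrel p\to\Lambda$.*

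Let $\omega$ be the density, with respect to the law of $z_1$, of the $z_1$-marginal of the measure $D_0\,d\mu/(m-1)!$.

**Theorem 3.** *Let $(A)$ and $(A_4)$ hold, and let $G(y)\sim by^{-\nu}$, where $b>0$ and $1/(2-\gamma)<\nu<\beta$. Put*
$$\alpha=\nu/\beta,\qquad\chi=m-\beta(1-1/\nu),\qquad\Lambda_0=b\,\Gamma(1-\alpha)\,{\bf E}\,\omega(z_1)^\alpha .$$
*Then $0<\Lambda_0<\infty$, and the following statements hold.*

*(a) If $\chi=0$, then ${\bf E}s^{N_n}\to\exp\{-\Lambda_0(1-s)^\alpha\}$ for $0<s<1$.*

*(b) If $\chi>0$, then $N_n/n^\chi$ converges in distribution to the positive stable law with Laplace transform $\exp\{-\Lambda_0\tau^\alpha\}$.*

*Remark 2.* Part (a) is exactly the case $1<\gamma<1+1/m$, $\nu=\nu_*$. The inequalities imposed on $\nu$ then hold automatically, and $\alpha=1/(\beta-m)$. The limit is the discrete stable law of Steutel and van Harn [16], which has infinite mean. Its index tends to $1$, the index of the Poisson law, as $\gamma\uparrow1+1/m$.

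Theorems 2 and 3 count local minima and not saddle points. Unlike Theorem 1, they do not cover $\gamma\le1$, $\gamma\ge2$, or tails with $\nu(2-\gamma)\le1$. $\square$

**2.3.** When several roots exist, one may select the root nearest to a preliminary estimator $\theta_n^*$ (see [7]). Let $\Delta_n$ be the distance from $\theta$ to the set of false roots.

**Corollary 1.** *Under the conditions of Theorem 3(b),*
$$\frac{\log\Delta_n}{\log n}\stackrel p\to\kappa\Big(1-\frac1\nu\Big).$$
*The same holds with $\nu=\infty$ under the conditions of Theorem 2(b), provided the errors have moments of all orders.*

In these cases the selection rule returns the principal root, with probability tending to $1$, whenever $|\theta_n^*-\theta|=O_p(n^c)$ for some $c<\kappa(1-1/\nu)$. This last exponent exceeds $1$.

## 3. Applications to particular regression problems

**Example 1.** Let $(A_1)$ hold, and let the errors have a Student distribution with $\nu$ degrees of freedom and known scale. The likelihood equation has $\gamma=\nu_*=1$. By Theorem 1, it has a single root with probability tending to $1$ if and only if $\nu>1$, whatever the dimension $m\ge2$.

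**Example 2.** The scores
$$\psi(r)=r(1+r^2)^{-(\gamma+1)/2}$$
belong, up to scaling, to the family considered in [2]. They include the Cauchy score ($\gamma=1$) and the Geman–McClure score ($\gamma=3$). They satisfy $(A_3)$, and for $1<\gamma<2$ they satisfy $(A_4)$ with $\ell=\gamma^{-1/2}$.

Let $(A_1)$ hold and let the errors be normal. For $\gamma=3$, false minima occur with probability tending to $1$. Now take $m=2$, $\gamma=3/2$, and $\zeta_i$ uniform on $[0,1]$. Then $\lambda=(1,-1)$ on the support of $\mu$, and
$$\int_0^1\big({\bf E}|\zeta_1-x|^{-1/2}\big)^{-2}dx=\int_0^1\frac{dx}{4(\sqrt x+\sqrt{1-x})^2}=\frac{\pi-2}8 .$$
Hence the number of false minima is asymptotically Poisson with mean
$$\Lambda=\frac{\pi-2}{8}\,{\bf E}\max_{0\le r\le\ell}\psi^2(r)\big(|\varepsilon_1-\varepsilon_2|-2r\big)_+^3 .$$
So the phenomenon found by Reeds occurs in straight-line regression even without heavy tails.

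**Example 3.** Take the score of Example 2 with $\gamma=4/3$, a design satisfying $(A_1)$, and Student errors with $\nu$ degrees of freedom. For $m=2$, the root is asymptotically unique exactly when $\nu>2$. At $\nu=2$ we have ${\bf E}s^{N_n}\to\exp\{-\Lambda_0\sqrt{1-s}\}$. With one more regressor, asymptotic uniqueness fails for every error law satisfying $(A_2)$.

## 4. Proofs

**4.1.** By equivariance we may take $\theta=0$. The letters $c,C$ denote positive constants that may change from line to line, and "w.h.p." means "with probability tending to $1$". For $t\in\mathbb R^m$ write
$$R=|t|,\qquad a_i=\langle z_i,t\rangle,\qquad r_i=\varepsilon_i-a_i,\qquad Y=\max_{i\le n}|\varepsilon_i|.$$

Let $e=(e_0,e')$ be a fixed unit vector. If $|e'|$ is below a certain constant, then $|\langle z,e\rangle|\ge1/2$ on the support of $z_1$. Otherwise $\langle z_1,e\rangle$ has a density bounded by $C$. In both cases, for $x>0$ and every nonincreasing $g\ge0$,
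$${\bf P}(|\langle z_1,e\rangle|\le x)\le Cx,\qquad {\bf E}g(|a_1|)\le\frac CR\int_0^Rg(x)\,dx.\tag{9}$$

The first lemma is the usual local theory (compare [7], [9]).

**Lemma 1.** *For every fixed $R_0>0$, w.h.p. the ball $|t|\le R_0$ contains exactly one root, and this root is a local minimum of $L_n$.*

*Proof.* Put $h(a)={\bf E}\psi(a-\varepsilon_1)$. For $a>0$,
$$h(a)=\int_0^\infty\psi(r)\big(p(a-r)-p(a+r)\big)dr>0,\qquad h'(0)=-2\int_0^\infty\psi\,dp>0 .$$
By the uniform law of large numbers, $n^{-1}\nabla L_n(t)$ converges to ${\bf E}h(a_1)z_1$ uniformly on compact sets, together with its derivative. The limit has a positive definite derivative at $0$. Its scalar product with $t$ is ${\bf E}a_1h(a_1)>0$ for $t\ne0$.

Hence, w.h.p., $L_n$ is strictly convex on a small ball about $0$, and $\langle t,\nabla L_n(t)\rangle>0$ from the boundary of that ball up to radius $R_0$. $\square$

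**Lemma 2.** *Let $\mathcal C$ be a Vapnik–Chervonenkis class, and let $\#S$ be the number of points of an i.i.d. sample of size $n$ that lie in $S$.*

*(a) W.h.p., $\#S\le2n{\bf P}(S)+C\log n$ for all $S\in\mathcal C$.*

*(b) For each $\delta>0$ there is $K$ such that, w.h.p., $\#S\le K$ for all $S\in\mathcal C$ with ${\bf P}(S)\le n^{-1-\delta}$.*

*Proof.* The relative deviation inequality [3, Theorem 5.1] gives, w.h.p., $\#S-n{\bf P}(S)\le C\sqrt{\#S\,\log n}$ for all $S$. This implies (a).

For (b), extend the sample to size $\lceil n^{1+\delta}\rceil$. By (a), w.h.p. every set in question contains at most $C\log n$ points of the extended sample. By Sauer's lemma these sets have at most $n^{C}$ distinct traces on it. The original sample is a uniformly chosen subset of the extended one. It therefore meets a given trace in $K$ or more points with probability at most $(Cn^{-\delta}\log n)^K$. It remains to take $K$ large. $\square$

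All classes used below consist of Boolean combinations of a bounded number of inequalities that are linear in the parameters. They are therefore Vapnik–Chervonenkis classes.

Let $W^+(t)$ and $W^-(t)$ be the sums of the positive and negative parts of the numbers $-a_i\psi(r_i)$. Then $\langle t,\nabla L_n(t)\rangle=W^+-W^-$, so $W^+=W^-$ at every root. If $R_0$ is large enough, then w.h.p., for all $t$ with $R\ge R_0$,
$$W^+(t)\ge cnR^{1-\gamma},\qquad W^-(t)\le C\sum_{i=1}^n|a_i|\,{\bf 1}\{|a_i|\le|\varepsilon_i|\},\tag{10}$$
with constants that do not depend on $R_0$.

For the first inequality, use (9) and the Glivenko–Cantelli theorem. They show that, w.h.p., for every $t$ at least $n/2$ indices satisfy $|a_i|\ge cR$ and $|\varepsilon_i|\le C$. Each such index contributes at least $cR^{1-\gamma}$. The second inequality holds because $\psi$ is bounded and $a_ir_i>0$ forces $|a_i|<|\varepsilon_i|$.

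**Lemma 3.** *Let $(A)$ hold with $1<\gamma<2$, and let $G(y)=O(y^{-\nu})$ with $\nu(2-\gamma)>1$. Fix $\ell\ge0$. There are $\delta>0$ and $K$ such that, w.h.p., every false root $t$ has the following properties.*

*(a) $R\ge n^{1+\delta}$, and at most $K$ indices $j$ satisfy $|a_j|\le|\varepsilon_j|+\ell$.*

*(b) There is a tuple, with first index $i$, for which*
$$|a_i|\le|\varepsilon_i|,\qquad R\ge c\big(n/|\varepsilon_i|\big)^\kappa,\qquad d\le C|\varepsilon_i|/R.\tag{11}$$

*Proof.* Note that $\nu>1/(2-\gamma)>\gamma$. Apply Lemma 2(a) to the sets $\{(z,\varepsilon):s<|\langle z,t\rangle|\le|\varepsilon|\}$, and integrate over $0\le s\le Y$. With (10) this gives
$$W^-(t)\le Cn\,{\bf E}|a_1|G(|a_1|)+CY\log n .$$
By (9), the expectation is at most $CR^{-1}\int_0^R(1+x)^{1-\nu}dx=o(R^{1-\gamma})$ as $R\to\infty$.

Choose $R_0$ large and use Lemma 1. Every false root then satisfies $nR^{1-\gamma}\le CY\log n$. Since $Y=O_p(n^{1/\nu})$ and $\kappa(1-1/\nu)>1$, we obtain $R\ge n^{1+2\delta}$ for some $\delta>0$. For such $t$, (9) gives
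$${\bf P}(|a_1|\le|\varepsilon_1|+\ell)\le C/R\le n^{-1-\delta}.$$
Now (a) follows from Lemma 2(b).

By (a), the sum $W^-$ has at most $K$ nonzero terms. Let $i$ be the index of the largest one. Then $|a_i|\le|\varepsilon_i|$ and
$$cnR^{1-\gamma}\le W^+=W^-\le K|a_i\psi(r_i)|\le C|\varepsilon_i|.$$
This proves the first two inequalities in (11).

For the third we use the remaining $m-1$ components of equation (2). Let $\bar z_j$ be the projection of $z_j$ on $t^\perp$. Consider the linear programme
$$\text{minimize }\sum_{j\ne i}\tau_j|a_j\psi(r_j)|\quad\text{subject to}\quad\tau_j\ge0,\quad \psi(r_i)\bar z_i+\sum_{j\ne i}\tau_j\psi(r_j)\bar z_j=0 .$$
The point $\tau_j\equiv1$ is feasible because $t$ is a root. There are $m-1$ equality constraints, so some optimal solution has at most $m-1$ nonzero coordinates.

For this solution, the vector $\psi(r_i)z_i+\sum_{j\ne i}\tau_j\psi(r_j)z_j$ is parallel to $t$. By optimality, its scalar product with $t$ is at most $\sum_{j=1}^n|a_j\psi(r_j)|=2W^-$ in absolute value. Hence the distance from $z_i$ to the span of some $m-1$ other vectors is at most
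$$\frac{2W^-}{R|\psi(r_i)|}\le\frac{2K|\varepsilon_i|}R.\qquad\square$$

*Proof of the implications (c)$\Rightarrow$(a)$\Rightarrow$(b) in Theorem 1.* The second implication follows from Lemma 1. To prove the first, assume (4).

Let $\gamma\le1$. W.h.p. $Y^\gamma\le n$, and then (10) gives
$$W^-(t)\le CR^{1-\gamma}\sum_{i=1}^ng_t(z_i,\varepsilon_i),\qquad g_t(z,\varepsilon)=|\langle z,t\rangle|^\gamma\,{\bf 1}\{|\langle z,t\rangle|\le|\varepsilon|\le n^{1/\gamma}\}.$$
The subgraphs of the functions $g_t$ form a Vapnik–Chervonenkis class whose index is bounded in $n$. The maximal inequality for such classes [17, Theorems 2.6.7 and 2.14.1] yields
$${\bf E}\sup_t\Big|\frac1n\sum_ig_t(z_i,\varepsilon_i)-{\bf E}g_t\Big|\le C\Big(\frac1n{\bf E}\big[|\varepsilon_1|^{2\gamma};\,|\varepsilon_1|^\gamma\le n\big]\Big)^{1/2}.$$
The right side tends to $0$ by (4). Also ${\bf E}g_t\le{\bf E}|a_1|^\gamma G(|a_1|)$, which tends to $0$ as $R\to\infty$ by (4) and (9). Thus, for large $R_0$, w.h.p. $W^-<W^+$ whenever $R\ge R_0$. Lemma 1 completes this case.

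Let $1<\gamma<1+1/m$, and put $\nu=\nu_*=\beta/(\beta-m)$. Then $\nu<\beta$. Also $\kappa(1-1/\nu)=m/\gamma>1$, which is equivalent to $\nu(2-\gamma)>1$. So Lemma 3 applies.

W.h.p. $Y\le n^{1/\nu}$. By (11), a false root then requires a tuple with $|\varepsilon_i|\le n^{1/\nu}$ and $d\le Cn^{-\kappa}|\varepsilon_i|^\beta$. By (9) and (4), the expected number of such tuples is at most
$$Cn^{m-\kappa}\,{\bf E}\big[|\varepsilon_1|^\beta;\,|\varepsilon_1|\le n^{1/\nu}\big]=o\big(n^{m-\beta+\beta/\nu}\big)=o(1).\qquad\square$$

**4.2.** We now construct false minima. Almost surely any $m$ of the vectors $z_i$ are linearly independent. For a tuple $J$ we can therefore use $a=(a_1,\dots,a_m)$ as coordinates of $t$. By (5),
$$t(a)=\frac sd\,e+w(a),\qquad s=\langle\lambda,a\rangle,\tag{12}$$
where $w(a)\perp e$ is determined by $\langle z_j,w\rangle=a_j$ for $j\ge2$.

Call $J$ *$\eta$-regular* if every $m-1$ of its vectors span a parallelepiped of $(m-1)$-dimensional volume greater than $\eta$. In that case $|\lambda|\le C_\eta$ and $|w(a)|\le C_\eta\max_{j\ge2}|a_j|$. Let $\sigma$ be the least singular value of $z_J$. We always choose $\eta$ outside a countable set, so that the boundaries of the sets involved have zero limiting measure.

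**Lemma 4.** *(a) As $x\downarrow0$, the measures $x^{-1}{\bf P}\big((z_J,d/x)\in\cdot\big)$ converge weakly, on every bounded range of $d/x$, to the product of $\mu$ and Lebesgue measure on $[0,\infty)$. On $\eta$-regular tuples this convergence also holds conditionally on $z_1$, almost surely, with $\mu$ replaced by its disintegration over the law of $z_1$.*

*(b) Given any $m-1$ of the vectors of $J$, the probability that $J$ is $\eta$-regular and $d\le x$ is at most $C_\eta x$.*

*(c) We have ${\bf P}(\sigma\le x)\le Cx$ and*
$$\lim_{\eta\to0}\limsup_{x\to0}x^{-1}{\bf P}(\sigma\le x,\ J\text{ is not }\eta\text{-regular})=0.$$
*For $\eta$-regular tuples, $d\le C_\eta\sigma$.*

*Proof.* Given $z_2,\dots,z_m$, the event $d\le x$ confines $\zeta_1$ to a slab of width $2x/|e'|$ about $\mathcal H$. The first assertion of (a) follows from the continuity of $q$ and dominated convergence, with (9) as the bound.

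Let $d_j$ be the distance from $z_j$ to the span of the other vectors of $J$. The ratio $d_j/d$ is a ratio of two of the volumes above. On $\eta$-regular tuples it is therefore continuous and bounded away from $0$ and $\infty$. Together with (9), this gives (b). It also allows us to repeat the slab argument with $\zeta_2$ in place of $\zeta_1$, which gives the conditional form of (a).

Finally, $\sigma\ge m^{-1/2}\min_jd_j$, and $\mu$-almost every matrix is $\eta$-regular for some $\eta>0$. Hence (c) follows from (9), (a) and symmetry. $\square$

Fix $\eta$ such that the $\eta$-regular matrices have positive $\mu$-measure, and fix $c_0>0$ with $G(c_0)>0$. Choose $0<h_0<c_0$ such that $2h_0\sum_j|\lambda_j|\le c_0/2$ for all $\eta$-regular tuples. Call a tuple a *candidate* if $|\varepsilon_1|\ge c_0$ and $|\varepsilon_j|\le h_0$ for $j\ge2$.

**Lemma 5.** *Suppose that $|\psi(r)|\le C\varphi(r)$, where $\varphi(r)=(1+|r|)^{-\gamma}$ and $0<\gamma<2$. Let $J$ be an $\eta$-regular candidate, and put $y=|\varepsilon_1|$ and $R=y/d$. Given $z_J$ and all the errors, the probability that $L_n$ has no local minimum with $|t|\ge R/2$ is at most*
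$$C\frac{nR^{1-\gamma}}y+C\Big(n+\frac1y\sum_{j=1}^n|\varepsilon_j|\Big)\Phi(R),\qquad\Phi(R)=\frac1R\int_0^R\varphi(r)\,dr.\tag{13}$$

*Proof.* Consider the cube $\max_{j\in J}|a_j-\varepsilon_j|\le h_0$. By (12), on this cube $t=ve+w$, where $|w|\le C$ and $v$ lies in the interval $I$ with centre $v_0=\varepsilon_1/d$ and length $c_0R/y$. In particular, $R/2\le|v|\le3R/2$.

For $j\notin J$ put $b_j=\langle z_j,e\rangle$. Since $e$ is orthogonal to a point of the support of the regressors, $b_j$ has a density bounded by $C$. Changing first $w$ and then $v$, we see that the oscillation of $\rho(r_j)$ over the cube is at most
$$C\varphi(\varepsilon_j-v_0b_j)+C\int_I|b_j|\,\varphi(\varepsilon_j-vb_j)\,dv .$$
For $v\in I$, the density bound gives ${\bf E}\varphi(\varepsilon_j-vb_j)\le C\Phi(R)$. Treating the cases $|vb_j|\ge2|\varepsilon_j|$ and $|vb_j|<2|\varepsilon_j|$ separately, we also get
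$${\bf E}|vb_j|\varphi(\varepsilon_j-vb_j)\le CR^{1-\gamma}+C|\varepsilon_j|\Phi(R).$$
Hence (13) bounds the expected oscillation of $\sum_{j\notin J}\rho(r_j)$ over the cube.

The sum $\sum_{j\in J}\rho(r_j)$ vanishes at the centre of the cube and is at least $\rho(h_0)>0$ on its boundary. If the oscillation is less than $\rho(h_0)$, the minimum of $L_n$ over the cube is therefore attained in its interior. Markov's inequality completes the proof. $\square$

*Proof of the remaining assertions of Theorem 1.* We condition on the errors. W.h.p. a fixed positive fraction of them are at most $h_0$ in absolute value, and a fixed positive fraction are at least $c_0$.

Given a family of candidates, let $Z$ be the number of those that are $\eta$-regular and have $d\le x$. By Lemma 4(a,b), for small $x$ the mean ${\bf E}Z$ is comparable to $x$ times the size of the family, and ${\bf E}Z^2\le{\bf E}Z+C({\bf E}Z)^2$. Let $Z'\le Z$ count those for which the minimum described in Lemma 5 exists. If (13) is at most $1/2$ for all the tuples counted by $Z$, then
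$${\bf P}(Z'>0)\ge\frac{({\bf E}Z')^2}{{\bf E}Z^2}\ge c\min(1,{\bf E}Z).\tag{14}$$
In each case below $R\to\infty$, so the minimum obtained is false by Lemma 1.

*Case 1: $\gamma\le1+1/m$ and $y^{\nu_*}G(y)\not\to0$.* For every $M$, the event $Y\ge Mn^{1/\nu_*}$ has probability bounded away from zero along a subsequence. On this event, consider the candidates whose first index carries the largest error.

If $\gamma<1$, take one such candidate. With probability bounded away from zero it is $\eta$-regular and has $d\ge c$. Then $R\asymp Y$, and (13) is at most $CnY^{-\gamma}\le CM^{-\gamma}$.

If $\gamma\ge1$, take all such candidates and $x=n^{1-m}$. Then ${\bf E}Z\asymp1$ and $R\ge n^{m-1}Y$. Since $\gamma/\nu_*=1-(m-1)(\gamma-1)$, the bound (13) is at most $CM^{-\gamma}+o(1)$, and (14) applies for large $M$.

In both situations, statement (b) of the theorem fails.

*Case 2: $\gamma\ge1+1/m$.* Lemma 5 uses only an upper bound on $|\psi|$, so we may apply it with the exponent $1+1/m$. If $y^{m+1}G(y)\not\to0$, the argument of Case 1 applies. Otherwise ${\bf E}|\varepsilon_1|<\infty$, and w.h.p. $\sum_j|\varepsilon_j|\le Cn$.

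Take all candidates and $x=n^{-m}/M$. Then ${\bf E}Z\asymp1/M$, and (13) is at most $CM^{-1/m}+o(1)$. By (14), statement (b) fails. This proves (b)$\Rightarrow$(c).

Finally, let $\gamma>1+1/m$ and ${\bf E}|\varepsilon_1|<\infty$. Apply Lemma 5 with an exponent strictly between $1+1/m$ and $\min(\gamma,2)$. Take all candidates and $x=n^{-m}\log n$. Then (13) tends to zero and ${\bf E}Z\asymp\log n$. Disjoint tuples are independent, so the variance of $Z$ is at most ${\bf E}Z+O(n^{2m-1}x^2)$. Thus $Z/{\bf E}Z\stackrel p\to1$ and $(Z-Z')/{\bf E}Z\stackrel p\to0$. Hence $Z'>0$ w.h.p. $\square$

**4.3.** We prove Theorems 2 and 3 together, calling them the *light* and the *heavy* case. Lemma 3 applies in both. Put $y_n=1$ in the light case and $y_n=n^{1/\nu}$ in the heavy case, and let
$$x_n=n^{-\kappa}y_n^\beta,\qquad R_n=y_n/x_n,\qquad v_n=\begin{cases}n^mx_n=n^{m-\kappa}&\text{in the light case},\\ n^{m-1}x_n=n^\chi&\text{in the heavy case}.\end{cases}$$
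Then $x_n\to0$ and $R_n/n\to\infty$. For a tuple $J$, let $T(a)=\sum_{j\notin J}\rho(r_j)$, regarded as a function of the coordinates (12).

Let $K$ be the constant of Lemma 3. We say that a local minimum $t$ is *attached* to $J$ if $|r_j|<\ell$ for all $j\in J$ and
$$\iota:=\frac{\det\nabla^2L_n(t)}{(\det z_J)^2\prod_{j\in J}\psi'(r_j)}\le K^m .$$
The next lemma is an estimate of Kac–Rice type. Put $\bar p(x)=p\big((|x|-\ell)_+\big)$ and $\bar P(da)=\prod_{j=1}^m\bar p(a_j)\,da$. This is a finite measure.

**Lemma 6.** *(a) W.h.p. every false local minimum is attached to some tuple.*

*(b) Fix $J$ and condition on all the data except $\varepsilon_J$. Let $U\subset\mathbb R^m$ be a Borel set determined by these data. The expected number of minima attached to $J$ with $a\in U$ and $\iota\le\iota_0$ is at most $\iota_0\bar P(U)$.*

*Proof.* (a) At a local minimum, the matrix $H=\sum_j\psi'(r_j)z_jz_j^\top$ is nonnegative definite. Let $H^+$ be the part of this sum with $|r_j|<\ell$. By Lemma 3(a), all but at most $K$ indices have $|r_j|>\ell$. So $H^+-H$ is positive definite, and $\det H^+>\det H\ge0$.

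By the Cauchy–Binet formula, $\det H^+$ is a sum of at most $K^m$ terms of the form $(\det z_J)^2\prod_{j\in J}\psi'(r_j)$. The minimum is attached to the tuple with the largest term.

(b) The point $t(a)$ is a root with $|r_j|<\ell$ for all $j\in J$ if and only if $\varepsilon_J=\Xi(a)$, where
$$\Xi_j(a)=a_j+\psi^{-1}\big(\partial_jT(a)\big).$$
This map is continuously differentiable on the open set where $\max_j|\partial_jT|<\psi(\ell)$, and its Jacobian is $\iota$. By the area formula, the expected number of solutions in a Borel subset $U'$ of its domain is
$$\int_{U'}|\det\Xi'(a)|\prod_jp(\Xi_j(a))\,da .$$
Take $U'=U\cap\{0\le\det\Xi'\le\iota_0\}$ and use $p(\Xi_j(a))\le\bar p(a_j)$. $\square$

From now on, the first index of a tuple is its smallest index in the light case. In the heavy case it is the index of the largest absolute error in the tuple. Call $J$ *$\eta$-typical* if the following conditions hold:

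- $J$ is $\eta$-regular and $\eta\le d/x_n\le1/\eta$;
- $|\varepsilon_1|\le y_n/\eta$, and $|\varepsilon_j|\le1/\eta$ for $j\ge2$;
- in the heavy case, also $|\varepsilon_1|\ge\eta y_n$.

A quantity is *negligible* if its ratio to $v_n$ tends to zero in probability when first $n\to\infty$ and then $\eta\to0$.

**Lemma 7.** *All but a negligible number of the false local minima are attached to $\eta$-typical tuples. In the light case one may also require $|s|\ge\eta$ and $\iota\ge\eta$.*

*Proof.* Put $\bar Y=\infty$ in the light case and $\bar Y=My_n$ in the heavy case. As $M$ can be taken arbitrarily large, we may work on the event $Y\le\bar Y$. We accordingly restrict $\bar P$ to the set $\max_j|a_j|\le\bar Y+\ell$. In both cases,
$${\bf E}\big[|\varepsilon_1|^\beta;\,|\varepsilon_1|\le\bar Y\big]+\int(1+|a|)^\beta\,\bar P(da)=O(v_nn^{\kappa-m}).\tag{15}$$
Consider a false minimum attached to $J$, and let $i$ be the index given by Lemma 3(b).

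Suppose first that $i\notin J$, and fix $a$ and $\varepsilon_i$. Since $|t(a)|\le|a|/\sigma$, Lemma 4(c) shows that the second inequality in (11) has probability at most $C|a||\varepsilon_i|^\kappa n^{-\kappa}$. Given also $z_J$, with $|t(a)|\ge n^{1+\delta}$, the first inequality in (11) has probability at most $C|\varepsilon_i|n^{-1-\delta}$.

Now apply Lemma 6(b) and sum over $J$ and $i$. By (15) and the bound $\int|a|\,d\bar P\le C$, the expected number of these minima is $O(n^{-\delta}v_n)$.

Suppose next that $i\in J$. Then $|\varepsilon_i|\le|a|+\ell$, so
$$|t|\ge c\big(n/(1+|a|)\big)^\kappa,\qquad\sigma\le C(1+|a|)^\beta n^{-\kappa}.\tag{16}$$
By Lemmas 4(c) and 6(b), the expected number of these minima with $a$ in a nonrandom set $U$ is at most
$$Cn^{m-\kappa}\int_U(1+|a|)^\beta\,\bar P(da).$$
In the light case, take $U=\{|a|>M_1\}$. In the heavy case, let $U$ consist of the points with $|a|\le y_n/M_1$ and of the points with two coordinates exceeding $M_1$ in absolute value. For large $M_1$, the bound is an arbitrarily small multiple of $v_n$. In the heavy case this uses $\nu<\beta$.

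The remaining values of $a$ have $\bar P$-measure $O(1)$ in the light case and $O(1/n)$ in the heavy case. For them, (16) gives $\sigma=O(x_n)$. We may therefore also discard the minima for which $J$ is not $\eta_1$-regular, or $d<\eta_1x_n$, or $\iota<\eta_1$. By Lemmas 4 and 6(b), their expected number is an arbitrarily small multiple of $v_n$ when $\eta_1$ is small.

For the minima that are left, Lemma 4(c) gives $d=O(x_n)$. In the light case, (12) and (16) show that $|s|$ is bounded away from zero. So these minima satisfy all the requirements once $\eta$ is small enough. $\square$

**Lemma 8.** *Fix $\eta,c_1,C_1>0$. Condition on an $\eta$-regular $z_J$ with $\eta\le d/x_n\le1/\eta$, and put $F=nB(e)d^{\gamma-1}$. Uniformly over such $z_J$, and uniformly on the set*
$$\mathcal A=\Big\{a:\ |a_1|\le C_1y_n,\ \max_{j\ge2}|a_j|\le C_1,\ |s|\ge c_1y_n\Big\},$$
*we have $\min_{j\notin J}|r_j|\stackrel p\to\infty$ and*
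$$\nabla T=F\,{\rm sgn}(s)|s|^{-\gamma}\lambda+o_p(1),\qquad\nabla^2T=-\gamma F|s|^{-\gamma-1}\lambda\lambda^\top+o_p(1).\tag{17}$$

*Proof.* Put $b_j=\langle z_j,e\rangle$ for $j\notin J$. Since $\gamma<2$, inequality (9) shows that the variables $|b_j|^{1-\gamma}$ are uniformly integrable over $e$. Hence $B$ is continuous and positive, $F\asymp y_n^\gamma$, and
$$\sum_{j\notin J}|b_j|^{1-\gamma}=nB(e)(1+o_p(1)).$$
Also $\sum_{j\notin J}|b_j|^{-\gamma}=O_p(n^\gamma)$. This follows from (9) after truncating $|b_j|$ from below at a small multiple of $1/n$.

For every $M$, the probability that $R_n|b_j|\le M(1+|\varepsilon_j|)$ for some $j\notin J$ is $O(n/R_n)=o(1)$. On $\mathcal A$ we have $|s|/d\asymp R_n$ and $|w|\le C$. Therefore, uniformly in $j\notin J$ and $a\in\mathcal A$,
$$r_j=-(1+o_p(1))\frac{sb_j}d,\qquad|r_j|\stackrel p\to\infty,\qquad\nabla r_j=-\frac{b_j}d\lambda+O(1).$$

Substitute these relations into
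$$\nabla T=\sum_{j\notin J}\psi(r_j)\nabla r_j,\qquad\nabla^2T=\sum_{j\notin J}\psi'(r_j)\nabla r_j\nabla r_j^\top,$$
and use $(A_4)$. The terms $-b_j\lambda/d$ give the main terms of (17). The $O(1)$ remainders contribute $o_p(1)$, because
$$\sum_{j\notin J}\big(|\psi(r_j)|+|\psi'(r_j)|\big)=O_p\big((n/R_n)^\gamma\big)=o_p(1).$$
For the cross terms of the Hessian, use the Cauchy–Schwarz inequality. $\square$

Let $Z_n(\eta)$ be the number of $\eta$-typical tuples with $d<n^{-\kappa}D$ in the light case, and with $d<n^{-\kappa}|\varepsilon_1|^\beta D_0$ in the heavy case.

**Lemma 9.** *The difference $N_n-Z_n(\eta)$ is negligible.*

*Proof.* Fix $\eta$, and in Lemma 8 take $C_1$ large and $c_1$ small, depending on $\eta$. Call a typical tuple *quiet* if, on $\mathcal A$, the remainders in (17) are at most $\epsilon_n$ and $|r_j|>\ell$ for all $j\notin J$. Here $\epsilon_n\to0$ slowly enough for this event to have conditional probability tending to $1$.

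This event does not involve $\varepsilon_J$. By Lemmas 4 and 6(b), the typical tuples that are not quiet, and the minima attached to them, therefore number $o_p(v_n)$. It remains to count the minima attached to quiet tuples.

*The light case.* By (17), the first two derivatives of $L_n(t(a))$ are uniformly close on $\mathcal A$ to those of
$$V(a)=\sum_{j\in J}\rho(\varepsilon_j-a_j)-\kappa F|s|^{1-\gamma}.$$
We find the critical points of $V$ in the closed cube $\max_{j\in J}|r_j|\le\ell$. By symmetry we may suppose that $\langle\lambda,\varepsilon_J\rangle\ge0$. The equations are
$$\psi(r_j)=u\lambda_j,\qquad u=F\,{\rm sgn}(s)|s|^{-\gamma},\qquad s=\langle\lambda,\varepsilon_J\rangle-k(u).$$
They force $u>0$ and $s>0$, and they reduce to $f(u)=F$ with $0<u\le\bar u$. The Hessian of $V$ at such a point is
$${\rm diag}\big(\psi'(r_j)\big)-\gamma\frac us\lambda\lambda^\top .$$

If $u=\bar u$, this matrix has a negative diagonal entry. If $u<\bar u$, then $k'(u)=\sum_j\lambda_j^2/\psi'(r_j)$. The least eigenvalue then has the sign of $1-\gamma uk'(u)/s$, which is the sign of $f'(u)$.

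By $(A_4)$, the function $k$ is convex and $k'(u)\to\infty$ as $u\uparrow\bar u$. So $f$ is strictly log-concave where it is positive, and a positive maximum is attained inside $(0,\bar u)$. Consequently, the critical points in the cube with a nonnegative definite Hessian are as follows.

- If $F<f^*$, there is exactly one. It is interior and nondegenerate, and $|s|^\gamma\ge F/\psi(\ell)$ at this point.
- If $F=f^*$, there is exactly one. It is interior and degenerate.
- If $F>f^*$, there is none.

The parameters $(\lambda,\varepsilon_J,F)$ of typical tuples range over a compact set on which $F>0$. Take any sequence of minima attached to quiet tuples, with $n\to\infty$, $|s|\ge\eta$ and $\iota\ge\eta$. A subsequence converges to one of the critical points just listed, for the limiting parameters. The bound $\iota\ge\eta$ excludes the degenerate point. Near the nondegenerate point, $L_n(t(a))$ is strictly convex for large $n$.

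Hence, for large $n$, a quiet tuple carries at most one such minimum, and carries none unless $F<f^*$. The inequality $F<f^*$ is the same as $d<n^{-\kappa}D$. With Lemma 7, this gives the required upper bound on $N_n$.

Conversely, fix $\eta'>0$. By compactness and the persistence of nondegenerate minima, for large $n$ every quiet tuple with $F\le(1-\eta')f^*$ produces a local minimum with $a\in\mathcal A$. This minimum is false, since $|t|\asymp R_n$. Different tuples produce different minima, because $J=\{j:|r_j|\le\ell\}$. By Lemma 4(a), the expected number of typical tuples with $(1-\eta')f^*<F<f^*$ is an arbitrarily small multiple of $v_n$ when $\eta'$ is small. This gives the lower bound.

*The heavy case.* On the cube $\max_{j\in J}|r_j|\le\ell$ we have $s=\varepsilon_1+O(1)$. For a quiet tuple, (17) therefore becomes
$$\nabla T=u\lambda+o(1),\qquad\nabla^2T=o(1),\qquad u=F\,{\rm sgn}(\varepsilon_1)|\varepsilon_1|^{-\gamma}.$$
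Fix $\eta'>0$ and let $n$ be large. If $|u|\le(1-\eta')\bar u$, the cube contains exactly one critical point. It is a nondegenerate minimum close to the point $r_j=\psi^{-1}(u\lambda_j)$. If $|u|\ge(1+\eta')\bar u$, the cube contains no critical point.

For the intermediate values of $u$, use Lemmas 4(a) and 6(b), noting that $a_1/\varepsilon_1\to1$ on the cube. They show that the expected numbers of such tuples, and of the minima attached to them, are arbitrarily small multiples of $v_n$ when $\eta'$ is small.

The inequality $|u|<\bar u$ is the same as $d<n^{-\kappa}|\varepsilon_1|^\beta D_0$. As before, the minima obtained are distinct and have $|t|\asymp R_n$. Lemma 7 completes the proof. $\square$

It remains to count nearly degenerate tuples, a problem of the kind treated by Silverman and Brown [14]. We use the following form of the Chen–Stein bound [1, Theorem 1]. Let $I_J$ be indicators, each of which is a function of the observations indexed by $J$, the observations being independent. Put
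$$\Theta=\sum_{J\cap J'\ne\varnothing}{\bf E}I_J\,{\bf E}I_{J'}+\sum_{J\cap J'\ne\varnothing,\ J\ne J'}{\bf E}I_JI_{J'} .$$
Then the law of $\sum I_J$ is within $2\Theta$, in total variation, of the Poisson law with the same mean. Also, the variance of $\sum I_J$ is at most its mean plus $\Theta$.

*Proof of Theorem 2.* By (7), $D\le C|\lambda||\varepsilon_J|^\beta$, and $D>0$ whenever $\langle\lambda,\varepsilon_J\rangle\ne0$. By (5), $\sigma\le d/|\lambda|$. Parts (a) and (c) of Lemma 4 therefore give $\int|\lambda|\,d\mu<\infty$. Hence $0<\Lambda<\infty$.

By Lemma 4(a), ${\bf E}Z_n(\eta)/v_n\to\Lambda_\eta$, where $\Lambda_\eta\uparrow\Lambda$ as $\eta\downarrow0$. By Lemma 4(b),
$$\Theta=O(n^{2m-1}x_n^2)=O(v_n^2/n).$$
If $v_n=1$, then $Z_n(\eta)$ is asymptotically Poisson with mean $\Lambda_\eta$. If $v_n\to\infty$, then $Z_n(\eta)/v_n\stackrel p\to\Lambda_\eta$. Both assertions now follow from Lemma 9. $\square$

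*Proof of Theorem 3.* The function $D_0$ is positive and bounded, so $0<{\bf E}\omega(z_1)<\infty$. Since $\alpha<1$, it follows that $0<\Lambda_0<\infty$.

The points $(|\varepsilon_i|/y_n,z_i)$ converge in distribution, away from zero in the first coordinate, to a Poisson process $\{(y^{(i)},z^{(i)})\}$ with intensity $b\nu y^{-\nu-1}dy\,{\bf P}(z_1\in dz)$. Condition on the $O_p(1)$ observations with $|\varepsilon_i|\ge\eta y_n$. The other observations remain i.i.d.

Each tuple counted by $Z_n(\eta)$ consists of one large observation and $m-1$ others. By (9), the expected number of $(m-1)$-sets that serve two large observations is $O(n^{m-1}x_n^2)=o(v_n)$. Up to this error, $Z_n(\eta)$ is a sum of indicators indexed by $(m-1)$-sets. For this sum, Lemma 4(b) gives $\Theta=O_p(n^{2m-3}x_n^2)=O_p(v_n^2/n)$.

By the conditional form of Lemma 4(a), the conditional mean of the sum, divided by $v_n$, converges in distribution to a variable $S_\eta$. As $\eta\downarrow0$,
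$$S_\eta\uparrow S=\sum_i\big(y^{(i)}\big)^\beta\omega\big(z^{(i)}\big).$$
The Laplace functional of the Poisson process gives
$${\bf E}e^{-\tau S}=\exp\Big\{-{\bf E}\int_0^\infty\big(1-e^{-\tau y^\beta\omega(z_1)}\big)b\nu y^{-\nu-1}dy\Big\}=e^{-\Lambda_0\tau^\alpha}.$$

If $v_n=1$, the Poisson approximation and Lemma 9 give ${\bf E}s^{N_n}\to{\bf E}e^{-(1-s)S}$. If $v_n\to\infty$, Chebyshev's inequality and Lemma 9 show that $N_n/v_n$ converges in distribution to $S$. $\square$

*Proof of Corollary 1.* By (11), w.h.p. $\Delta_n\ge c(n/Y)^\kappa$. In the heavy case $Y=O_p(n^{1/\nu})$. If all moments are finite, then $Y=O_p(n^\epsilon)$ for every $\epsilon>0$. This gives the lower bound.

The minima constructed in Lemma 9 satisfy $|t|\le C_\eta R_n$. Since $v_n\to\infty$, $\Lambda>0$ and $S>0$ almost surely, at least one of them exists with probability arbitrarily close to $1$ when $\eta$ is small and $n$ is large. This gives the upper bound. $\square$
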